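# Recall tempo of Hebbian sequences is set by the dominant forward mode of the kernel, in mean-field and in finite networks

Claude

*Autonomous unpublished manuscript*

Farrell and Pehlevan estimated the tempo at which a Hebbian rate network replays a sequence. Their estimate uses infinitely many neurons, a constant gain, periodic boundaries, and a Taylor expansion. We prove a tempo law without these approximations. We assume a decreasing gain function and exponentially decaying Hebbian coefficients, of either sign, whose most amplified Fourier mode is unique up to conjugation, is nondegenerate, and moves forward. Above an explicit threshold, the nonlinear mean-field equations recall pattern $\mu$ at time $\mu/\alpha-\frac14\log\mu+O(1)$, where $\alpha$ is the group velocity of that mode. When the mode has zero frequency we also find the constant term. We then treat the noiseless network with $N$ neurons, $P$ Gaussian patterns, and a smooth, bounded, odd nonlinearity. Before recall nears the end of the sequence, its distance from the mean-field solution up to time $T$ is at most $\sqrt{PT/N}$, provided $PT$ is below $N$, both up to logarithmic factors. We show that this rate is optimal up to logarithms. The tempo $1/\alpha$ therefore holds for sequences of nearly $\sqrt N$ patterns.

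Hebbian learning | sequences | mean-field limit | finite-size effects

### Significance

Predictions of replay speed come from equations for infinitely large networks, yet they concern long times, over which the errors of those equations accumulate. For a standard model with smooth saturating neurons and forward-propagating learning rules, we determine how quickly the errors grow. We also extend the speed prediction to rules that produce oscillating replay, including one with experimentally measured time constants.

---

A tutor signal that drives a network through a sequence of states leaves a trace in its synapses. If plasticity is temporally asymmetric, the network can later replay the sequence from its first state (1–3). The replay has its own tempo, and a theory of sequence memory should predict it from the learning rule.

Farrell and Pehlevan (1) gave such a prediction for general Hebbian kernels. Their main result is that pattern $\mu$ is recalled at time

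$$t_\mu\approx\frac{\mu-1}{\alpha}-\frac{\beta}{2\alpha^2},\tag{1}$$

where $\alpha$ and $\beta$ are the first two moments of the normalized Hebbian coefficients. The formula agrees well with their simulations, but its derivation is approximate. In particular, they assume that the gain of the network converges, and their stability results assume that it converges rapidly.

Here we prove that the gain converges, for a class of kernels specified below, and find that it does not converge rapidly. This adds an unbounded term to Eq. **1**. We also find that the leading term changes when the most amplified mode of the kernel has nonzero frequency. Finally, we carry the tempo law over to finite networks, with an error that is optimal up to logarithms.

## Results

**Sequence Model Definition.** We use the model of ref. 1 with equal tutor intervals. The patterns $\xi^1,\dots,\xi^P\in\mathbb R^N$ have independent standard Gaussian entries, and

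$$\dot r=-r+\phi(Wr),\qquad W=\frac1N\sum_{\mu,\nu=1}^P a_{\nu-\mu}\,\xi^\nu(\xi^\mu)^\top,\qquad r(0)=\xi^1.\tag{2}$$

A Hebbian kernel $w$ and a tutor interval $T_\xi$ give the coefficients $a_k=\int_0^{T_\xi}dt\int_{kT_\xi}^{(k+1)T_\xi}w(s-t)\,ds$. The overlaps are $q^N_\mu=\xi^\mu\cdot r/N$, and we set $q^N_\mu=0$ for $\mu>P$.

The mean-field equations of refs. 1 and 2, on the half-line $\mu\ge1$, are

$$\dot q=-q+g(t)Aq,\qquad g(t)=G(\|Aq\|_2^2+\rho^2),\qquad q(0)=(1,0,0,\dots).\tag{3}$$

Here $A_{\mu\nu}=a_{\mu-\nu}$, $\rho$ is a noise level, and $G(x)=\mathbb E\,\phi'(\sqrt xZ)$ with $Z$ standard Gaussian. We write $p_\mu=\max_t|q_\mu(t)|$ for the peak height and $t_\mu$ for any time at which it is attained.

**Sequence Stability.** As in ref. 1, a solution is *stable* if $\|q(t)\|_\infty$ does not decay exponentially. The *rapid convergence* assumption of ref. 1 requires $\int_0^t(g-g_\infty)$ to stay bounded, where $g_\infty=\lim g$. Conjecture 1 of ref. 1 characterizes stability for a prescribed gain with this property. We prove it for exponentially decaying coefficients in *SI Appendix*, 1.

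**Related Works.** The closest result is Eq. **1**. Refs. 2 and 3 treat nearest-neighbor rules by mean-field methods. Path-integral theories (4, 5) describe binary networks at extensive load, taking $N\to\infty$ first. For a cyclic sequence with one unit forward term, ref. 6 finds the spectral radius $\sqrt{1+P/N}$, which suggests the time scale $N/P$ that appears below. We know of no earlier rigorous tempo law for Eq. **2** or Eq. **3**. A direct Grönwall comparison of the two reaches only times of order $\log N$. Ref. 7 passes that barrier for a different problem, gradient training.

Our linear analysis uses classical Wiener–Hopf factorization (8) and local limit expansions. Refs. 9 and 10 give related discrete-time results on the line and half-line. The slow relaxation of the gain has the same mechanism as in spherical models of coarsening (11). The finite-size proof adapts Kato smoothing (12), chaining in an operator norm (13), and the dyadic construction of nonlinear Young integrals (14).

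**Mean-Field Theory.** Let $a(\theta)=\sum_ka_ke^{ik\theta}$ and $M=\max_{\theta\in\mathbb R}\Re a(\theta)$. Our standing assumptions are as follows.

- **Exponential tails:** $|a_k|\le Ce^{-c|k|}$.
- **Dominant mode:** $M>0$ is attained only at $\pm\theta_*$ modulo $2\pi$, where $0\le\theta_*<\pi$. The mode is nondegenerate: $\Re a''(\theta_*)<0$, and $\Im a(\theta_*)\ne0$ if $\theta_*\neq0$.
- **Forward motion:** the group velocity $\alpha:=M^{-1}\sum_kka_k\cos k\theta_*$ is positive.
- **Decreasing gain:** $G$ is smooth and positive on $[0,\infty)$, $G'<0$, and $G(\infty)=0$.

The last condition holds for the nonlinearity $\phi(x)=\operatorname{erf}(x/\sqrt2\sigma)$ simulated in ref. 1. The "positive pairs" condition of ref. 1, $a_k+a_{-k}\ge0$ for $k\ge1$, gives a nondegenerate maximum at $\theta_*=0$ whenever the indices with strict inequality have greatest common divisor 1. We do not require that condition.

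The start of the sequence enters through a boundary factor, defined for $\theta$ near $\pm\theta_*$ and small $\kappa>0$ by

$$b(\theta)=\exp\left(\frac1{2\pi}\int_{-\pi+i\kappa}^{\pi+i\kappa}\frac{\log(a(\theta)-a(\vartheta))}{e^{i(\theta-\vartheta)}-1}\,d\vartheta\right).\tag{4}$$

**Theorem 1** (Mean-field tempo). *Consider Eq. **3** under the standing assumptions. If $MG(\rho^2)<1$, then $\|q(t)\|_2$ decays exponentially. If $MG(\rho^2)>1$, the solution is stable and, for a constant $p_*>0$,*

$$Mg(t)=1+\frac1{4t}+O\!\left(\frac{\log t}{t^2}\right),\qquad p_\mu\sim p_*\mu^{-1/4},\tag{5}$$

$$t_\mu=\frac{\mu-1}\alpha-\frac14\log\frac\mu\alpha+O(1).\tag{6}$$

*Suppose also that $\theta_*=0$. Put $\beta=\sum k^2a_k/M$, $\gamma=\sum k^3a_k/M$, $b_0=b(0)$ and $b_1=b'(0)/(ib_0)$, and define $x_*$ by $MG(M^2x_*+\rho^2)=1$. Then $p_*=\sqrt{x_*}\,(\alpha/\pi\beta)^{1/4}$ and*

$$t_\mu=\frac{\mu-1-b_1}\alpha-\frac14\log\frac\mu\alpha-\frac\beta{4\alpha^2}+\frac\gamma{2\alpha\beta}+\frac12\log\frac{b_0^2}{2x_*\sqrt{\pi\beta}}+O(1/\mu).\tag{7}$$

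For $\theta_*=0$ this proves the predicted tempo, $t_\mu-t_{\mu-1}=1/\alpha+O(1/\mu)$. It also shows that rapid convergence fails, that the error of Eq. **1** diverges, and that peak heights decay as $\mu^{-1/4}$ where constant gain gives $\mu^{-1/2}$. The cause is that the recalled pulse spreads while the nonlinearity holds its Euclidean norm fixed. The gain must then stay slightly above its limit, which speeds up recall.

**Finite Networks.** Our second result concerns Eq. **2** itself.

**Theorem 2** (Tempo in a finite network). *In addition to the standing assumptions, let $\phi$ be odd and bounded with all derivatives bounded, let $\rho=0$, and let $MG(0)>1$. Fix $\delta\in(0,1)$. Suppose that $N$ is large and*

$$P\ge\log^2N,\qquad 1\le T\le(1-\delta)P/\alpha,\qquad PT\le N/\log^7N.$$

*Put $\eta=\sqrt{PT/N}\,\log^{3/2}N$. The following hold with constants depending only on $\phi$, $(a_k)$ and $\delta$.*

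*(i) With probability at least $1-1/N$, for all $t\le T$,*

$$\|q^N(t)-q(t)\|_2\le C\eta,\qquad\|q^N(t)-q(t)\|_\infty\le C\eta\,T^{-1/4}.$$

*(ii) On the same event, for $C\le\mu\le\alpha T$, every maximizer of $|q^N_\mu|$ on $[0,T]$ satisfies Eq. **6**, and Eq. **7** if $\theta_*=0$, with an additional error $O(\sqrt{\eta\mu})$.*

*(iii) If also $\log^6N\le T\le P/(8\alpha)$, then with probability at least $c>0$,*

$$\max_{t\le T}\|q^N(t)-q(t)\|_2\ge c\sqrt{PT/N}\,/\log N.$$

Taking $T=(1-\delta)P/\alpha$ gives the tempo $1/\alpha$ over the first $(1-\delta)P$ patterns whenever $\log^2N\le P\le\sqrt N/\log^4N$. If $P\le N^{1/4}/\log N$, the additional error tends to zero, so the finite network also exhibits the logarithmic correction.

The random error in the overlap equations has size about $\sqrt{P/N}$ at each instant, and the patterns that cause it never change. It nevertheless accumulates like $\sqrt T$, because the moving pulse keeps meeting different patterns.

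**One Forward Term.** Let only $a_0$ and $a_1>0$ be nonzero, with $M=a_0+a_1$ above threshold. Then $\alpha=\beta=\gamma=a_1/M$ and $b\equiv1$, so

$$t_\mu=\left(1+\frac{a_0}{a_1}\right)\left(\mu-\frac34\right)-\frac14\log(4\pi x_*^2\mu)+O(1/\mu).$$

For $a_0=\rho=0$, $a_1=1$, $\sigma=0.1$ and $\mu=70$, the explicit terms give $67.8$, against $69$ at constant gain. A difference this small is consistent with the agreement reported in ref. 1.

**Exponential Kernels.** Let $w(t)=-m_1e^{t/\tau_1}$ for $t<0$ and $w(t)=m_2e^{-t/\tau_2}$ for $t\ge0$, with positive parameters. Put

$$E_j=m_j\tau_j^2,\qquad\chi_j=\coth(T_\xi/2\tau_j),\qquad\varrho=\sqrt{E_1\chi_1/(E_2\chi_2)}.$$

**Corollary 1.** *Assume a decreasing gain, $E_1/\chi_1<E_2/\chi_2$, $\varrho\ne1$, and $MG(\rho^2)>1$. Then the standing assumptions hold. If $\varrho<1$, then $\theta_*=0$ and the tempo is that of ref. 1,*

$$1/\alpha=T_\xi(m_2\tau_2-m_1\tau_1)/(E_1+E_2).\tag{8}$$

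*If $\varrho>1$, then $\tan^2(\theta_*/2)=y:=(\varrho-1)/(\chi_1^2-\varrho\chi_2^2)$ and*

$$\frac1\alpha=\frac{M\chi_1(1+\chi_2^2y)^2}{E_2(\chi_1+\chi_2)(1+y)(1-\chi_1\chi_2y)},\tag{9}$$

*where $M=T_\xi(m_2\tau_2-m_1\tau_1)+\frac{2E_1\chi_1y}{1+\chi_1^2y}-\frac{2E_2\chi_2y}{1+\chi_2^2y}$.*

Ref. 1 observed periodic waves for the kernel of Bi and Poo (15), with $\tau_1=33.7$ ms, $\tau_2=16.8$ ms and $m_1/m_2=1092/3108$. For short tutor intervals this kernel has $\varrho\approx1.68$, so recall is oscillatory once the kernel is scaled above threshold. In that limit Eq. **9** gives a tempo of about $1.21\,T_\xi/\tau_2$, while Eq. **8** would give $0.122\,T_\xi/\tau_2$.

## Discussion

**Findings Relevant to Neuroscience.** For the kernels treated here, the threshold and the tempo both belong to the most amplified mode. The moments of the kernel determine them when this mode has zero frequency. A long depression window can move the mode, and for measured time constants this changes the predicted tempo about tenfold. The coefficient $1/4$ of the logarithmic correction is the same for every kernel and gain function covered by Theorem 1.

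**Limitations and Future Work.** The tempo law does not cover degenerate or tied dominant modes, the threshold itself, or unequal tutor intervals. Theorem 2 omits noise and the last $\delta P$ patterns. Its lower bound shows that the approximation rate is sharp up to logarithms, but does not show that recall fails for $P\gg\sqrt N$. We also leave open Conjecture 1 of ref. 1 for coefficients that decay more slowly than exponentially.

**Summary.** For kernels with a nondegenerate dominant forward mode, the approximate law in Eq. **1** can be replaced by proved asymptotics. The resulting tempo persists in noiseless networks storing nearly $\sqrt N$ patterns.

### References

1. M. Farrell, C. Pehlevan, Recall tempo of Hebbian sequences depends on the interplay of Hebbian kernel with tutor signal timing. *PNAS* **121**, e2309876121 (2024).
2. M. Gillett, U. Pereira, N. Brunel, Characteristics of sequential activity in networks with temporally asymmetric Hebbian learning. *PNAS* **117**, 29948–29958 (2020).
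3. M. Gillett, N. Brunel, Dynamic control of sequential retrieval speed in networks with heterogeneous learning rules. *eLife* **12**, RP88805 (2024).
4. A. Düring, A. C. C. Coolen, D. Sherrington, Phase diagram and storage capacity of sequence processing neural networks. *J. Phys. A* **31**, 8607 (1998).
5. M. Aguilera, D. De Martino, Storing infinite dynamical attractors in nonreciprocal associative neural networks. arXiv:2609.07341 (2026).
6. Z. Jiang, Z. Chen, T. Hou, H. Huang, Spectrum of non-Hermitian deep-Hebbian neural networks. arXiv:2208.11411 (2022).
7. M. Glasgow, D. Wu, J. Bruna, Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110 (2025).
8. F. Spitzer, A combinatorial lemma and its application to probability theory. *Trans. Am. Math. Soc.* **82**, 323–339 (1956).
9. P. Diaconis, L. Saloff-Coste, Convolution powers of complex functions on Z. arXiv:1205.6490 (2012).
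10. L. Coeuret, Tamed stability of finite difference schemes for the transport equation on the half-line. arXiv:2304.02612 (2023).
11. A. J. Bray, Theory of phase-ordering kinetics. *Adv. Phys.* **43**, 357–459 (1994).
12. T. Kato, Wave operators and similarity for some non-selfadjoint operators. *Math. Ann.* **162**, 258–279 (1966).
13. F. Krahmer, S. Mendelson, H. Rauhut, Suprema of chaos processes and the restricted isometry property. *Commun. Pure Appl. Math.* **67**, 1877–1904 (2014).
14. R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs. *Stoch. Process. Appl.* **126**, 2323–2366 (2016).
15. G. Bi, M. Poo, Synaptic modification by correlated activity: Hebb's postulate revisited. *Annu. Rev. Neurosci.* **24**, 139–166 (2001).
16. J. A. Tropp, An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230 (2015).
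17. A. Pajor, N. Tomczak-Jaegermann, Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Am. Math. Soc.* **97**, 637–642 (1986).

---

# Supporting Information

## SI Appendix 1

This appendix proves the mean-field results. We index patterns by $n=\mu-1\ge0$, write $\|\cdot\|$ for Euclidean and operator norms, and put $\langle s\rangle=1+s$. Positive constants $c,C$ may change between lines. Define

$$B=A/M,\quad L=B-1,\quad\Lambda(\theta)=a(\theta)/M-1,\quad\Gamma(x)=MG(M^2x+\rho^2),\quad u(s)=e^{sL}e_0.$$

The standing assumptions give

$$\Lambda(\theta_*+x)=i\omega+i\alpha x-\tfrac12\beta x^2+O(x^3),\qquad\Re\Lambda(\theta)\le-c\operatorname{dist}(\theta,\pm\theta_*)^2\quad(\theta\text{ real}).\tag{A.1}$$

Here $\Re\beta>0$, and the real number $\omega$ vanishes exactly when $\theta_*=0$.

**Linear dynamics.**

**Lemma 1.** *Let $L$ be the Toeplitz matrix with symbol $\Lambda$ on any interval of $\mathbb Z$, and let $e^{\kappa n}$ denote the diagonal weight. For small real $\kappa$,*

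$$\|e^{\kappa n}e^{sL}e^{-\kappa n}\|\le e^{(\alpha\kappa+C\kappa^2)s}.$$

*In particular, $e^{sL}$ is a contraction and $|(e^{sL})_{jj}|\le e^{-cs}$.*

*Proof.* The conjugated matrix has symbol $\Lambda(\theta-i\kappa)$. Since $\Im\Lambda'(\pm\theta_*)=\alpha$, Eq. A.1 gives

$$\Re\Lambda(\theta-i\kappa)\le\Re\Lambda(\theta)+\kappa\Im\Lambda'(\theta)+C\kappa^2\le\alpha\kappa+C\kappa^2.$$

By Parseval's identity the same bound holds for its quadratic form on unit vectors. This gives the norm estimate. Take $\kappa=0$ and $\kappa<0$ for the last two claims. ∎

**Lemma 2.** *Let $U(\theta,s)=\sum_{n\ge0}u_n(s)e^{in\theta}$ and $j\in\{0,1,2\}$. For real $\theta$ in a small neighborhood of $\pm\theta_*$,*

$$\partial_s^jU=b\,\Lambda^je^{s\Lambda}+O(e^{-cs}),$$

*where $b$ is the analytic, nonvanishing function in Eq. **4**. For all other real $\theta$, $\partial_s^jU=O(e^{-cs})$.*

*Proof.* Fix a small $\kappa>0$. Lemma 1 and its proof give $c_0>0$ such that $\|e^{-\kappa n}u(s)\|\le e^{-c_0s}$, and $\Re\Lambda\le-c_0$ on the line $\Im\theta=\kappa$. We have

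$$\partial_sU=\Lambda U-F,\qquad F=\sum_{n<0}f_n(s)e^{in\theta},\qquad f_n=M^{-1}\sum_{m\ge0}a_{n-m}u_m.$$

The exponential tails imply $|f_n|+|\partial_sf_n|\le Ce^{-c|n|-c_0s}$ with $c>\kappa$. Near $\pm\theta_*$, set $b=1-\int_0^\infty e^{-s\Lambda}F\,ds$. Duhamel's formula then gives the stated expansions, both there and elsewhere.

To identify $b$, take Laplace transforms in $s$ at a point $\zeta$ with $\Re\zeta>-c_0$. This gives $(\zeta-\Lambda)\hat U=1-\hat F$ on $\Im\theta=\kappa$. On that line $\Re(\zeta-\Lambda)>0$, so we can split $\log(\zeta-\Lambda)=c_++c_-$ into its nonnegative and negative Fourier modes. Then

$$e^{c_+}\hat U=e^{-c_-}(1-\hat F).$$

The left side has only nonnegative modes. The right side is 1 plus negative modes. Both therefore equal 1, and

$$(\zeta-\Lambda)\hat U=1-\hat F=e^{c_-}.\tag{A.2}$$

The second equality extends to $\Im\theta\le\kappa$. Setting $\zeta=\Lambda(\theta)$ and summing the series for $c_-$ gives Eq. **4**. ∎

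**Convergence of the gain.** Let $s(t)=M\int_0^tg$ and $\lambda=e^{s-t}$. As in Eq. A.8 of ref. 1, the solution is $q=\lambda u(s)$. We use $s$ as the independent variable.

**Lemma 3.** *Let $\Gamma(0)>1$ and $\mathcal E(s)=\|Bu(s)\|^2$. There is $\mathcal E_0>0$, equal to $b_0^2/(2\sqrt{\pi\beta})$ if $\theta_*=0$, such that*

$$\mathcal E=\mathcal E_0s^{-1/2}(1+O(1/s)),\qquad\frac{\mathcal E'}{\mathcal E}=-\frac1{2s}+O(s^{-2}),\tag{A.3}$$

$$\frac{\lambda'}{\lambda}=\frac1{4s}+O(s^{-2}),\qquad t=s-\frac14\log s+\frac12\log\frac{\mathcal E_0}{x_*}+O(1/s).\tag{A.4}$$

*Proof.* Since $Bu=u+u'$, Lemma 2 shows that $\mathcal E$ equals $\frac1{2\pi}\int|1+\Lambda|^2|b|^2e^{2s\Re\Lambda}d\theta$, taken near $\pm\theta_*$, up to $O(e^{-cs})$. The same holds for the derivatives in $s$. Laplace's method gives Eq. A.3. Because $Bu=e^{sL}Be_0$, the function $\mathcal E$ is nonincreasing, and hence positive everywhere.

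Put $Y=\log\|Bq\|^2=\log(\lambda^2\mathcal E)$ and $H(Y)=1/\Gamma(e^Y)-1$. Then

$$(\log\lambda)'=-H(Y),\qquad Y'=-2H(Y)+\mathcal E'/\mathcal E.\tag{A.5}$$

We have $H'>0$, and $H$ vanishes only at $Y_*=\log x_*$. Thus $Y\le\max(Y(0),Y_*)$, so $\dot s=\Gamma(e^Y)$ is bounded below and $s\to\infty$. The forcing in Eq. A.5 tends to zero, so $Y\to Y_*$.

The difference $V=Y-Y_*$ satisfies

$$V'=-2H'(Y_*)V+O(V^2)-\tfrac1{2s}+O(s^{-2}).$$

Variation of constants first gives $V=O(1/s)$, and then $V=-1/(4H'(Y_*)s)+O(s^{-2})$. Hence $H(Y)=-1/(4s)+O(s^{-2})$. Finally, $t=s-\log\lambda=s+\frac12(\log\mathcal E-Y)$. ∎

**Peak times.**

*Proof of Theorem 1.* Below threshold, use $\frac d{dt}\|q\|^2\le2(\Gamma(0)-1)\|q\|^2$. Above threshold, $Mg=1/(1+H(Y))$, so Lemma 3 gives the formula for $g$.

For the peaks, let

$$\mathcal A_n(s)=\frac1{2\pi}\int b(\theta)e^{s\Lambda(\theta)-in\theta}d\theta,$$

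integrated over a small interval centered at $\theta_*$. By Lemma 2, up to $O(e^{-cs})$, $u_n$ equals $\mathcal A_n$ if $\theta_*=0$ and $2\Re\mathcal A_n$ otherwise. Put $d=n-\alpha s$. Substituting $\theta=\theta_*+x/\sqrt s$ and using Eq. A.1 gives, uniformly in $n$,

$$\mathcal A_n=\frac{b(\theta_*)e^{i(\omega s-n\theta_*)}}{\sqrt{2\pi\beta s}}e^{-d^2/(2\beta s)}+O(1/s).\tag{A.6}$$

Since $\lambda\asymp s^{1/4}$, a suitable choice $s=n/\alpha+O(1)$ shows that $p_\mu\ge cn^{-1/4}$.

For $0\le\zeta\le\frac12$, call $s$ a *$\zeta$-peak* if $|\lambda u_n(s)|\ge(1-\zeta)p_\mu$. For $s\le n/(2\alpha)$, Lemma 1 makes $\lambda u_n$ exponentially small in $n$. For larger $s$, Eq. A.6 bounds it by $Cs^{-1/4}e^{-cd^2/s}+Cs^{-3/4}$. For large $n$, all $\zeta$-peaks therefore lie in a window $|d|\le C\sqrt s$.

In this window, the equation $\Lambda'(\theta)=in/s$ has the solution $\theta_s=\theta_*-id/(\beta s)+O(d^2/s^2)$. Moving the contour through $\theta_s$ costs $O(e^{-cs})$. Apply the two-term saddle point expansion to $\mathcal A_n$ and to $\partial_s\mathcal A_n$, which has an extra factor $\Lambda$ in its integrand. The expansion is uniform for $n/s$ near $\alpha$, and gives

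$$\frac{\partial_s\mathcal A_n}{\mathcal A_n}=\left[\Lambda-\frac1s\left(\frac12+\frac{\Lambda'b'}{\Lambda''b}-\frac{\Lambda'\Lambda'''}{2\Lambda''^2}\right)\right]_{\theta=\theta_s}+O(s^{-2}).$$

Adding $\lambda'/\lambda$ and expanding at $\theta_*$, we obtain a constant $K_0$ with

$$\partial_s\log(\lambda\mathcal A_n)=i\omega+\frac1s\left(\frac{\alpha d}\beta+K_0\right)+O\!\left(\frac{1+d^2}{s^2}\right).\tag{A.7}$$

*Case $\theta_*=0$.* Conjugation symmetry in Eq. **4** gives $b_0>0$, so $\mathcal A_n>0$ in the window. Here $K_0=-\frac14-\frac{\alpha b_1}\beta+\frac{\alpha\gamma}{2\beta^2}$. Let $s_n=n/\alpha+\beta K_0/\alpha^2$. Integrating Eq. A.7 from $s_n$ gives

$$\log\frac{(\lambda u_n)(s)}{(\lambda u_n)(s_n)}\le-\frac{c(s-s_n)^2}n+\frac C{n^3}.$$

Every $\zeta$-peak thus satisfies

$$s=s_n+O(n^{-1}+\sqrt{\zeta n}).\tag{A.8}$$

*Case $\theta_*\ne0$.* By Eq. A.7, the phase of $\mathcal A_n$ turns at rate $\omega+o(1)$. Choose $s_n=n/\alpha+O(1)$ with $\mathcal A_n(s_n)>0$. Since $\Re(1/\beta)>0$, the real part of Eq. A.7 gives

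$$\log\frac{|\lambda\mathcal A_n|(s)}{|\lambda\mathcal A_n|(s_n)}\le\frac{C-c(s-s_n)^2}n.$$

Up to exponentially small errors, $|u_n|\le2|\mathcal A_n|$ with equality at $s_n$. Every $\zeta$-peak thus satisfies

$$s=n/\alpha+O(1+\sqrt{\zeta n}).\tag{A.9}$$

Taking $\zeta=0$ and substituting in Eq. A.4 proves Eqs. **6** and **7**. The peak heights follow from Eq. A.6 and $\lambda^2\sim x_*\sqrt s/\mathcal E_0$. They imply stability, because $t_\mu\asymp\mu$. ∎

**Stability conditions.** The next result is Conjecture 1 of ref. 1 for exponential tails. It uses none of the other standing assumptions.

**Proposition 1.** *Assume exponential tails and $a_k\ge|a_{-k}|$ for all $k>0$. Let $g$ be a prescribed positive continuous function with $\int_0^t(g-g_\infty)$ bounded. The solution of $\dot q=-q+gAq$, $q(0)=e_0$, is stable and bounded in $\ell^\infty$ if and only if $g_\infty\sum_ka_k=1$.*

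*Proof.* In this proof only, put $L=A-a(0)$, $\Lambda=a-a(0)$ and $u(s)=e^{sL}e_0$. Then $\Re\Lambda\le0$ on the real line, so $\|u\|\le1$. Moreover $q(t)=e^{a(0)s-t}u(s)$ with $s=g_\infty t+O(1)$. It therefore suffices to show that $\|u(s)\|_\infty$ does not decay exponentially. This is clear if $\Lambda\equiv0$.

Otherwise, suppose that $|u_n(s)|\le Ce^{-cs}$. Exponential tails also give $|u_n(s)|\le e^{-cn+Cs}$. A weighted geometric mean of these bounds gives $|u_n(s)|\le Ce^{-\kappa_0n}$ for some $\kappa_0>0$.

For each $\zeta>0$, the argument for Eq. A.2 applies on the real line. The identity $(\zeta-\Lambda)\hat U=e^{c_-}$ then extends analytically to $-\kappa_0<\Im\theta\le0$. For small $\kappa>0$,

$$\Lambda(-i\kappa)=\sum_{k>0}\left[a_k(e^{k\kappa}-1)-a_{-k}(1-e^{-k\kappa})\right]>0.$$

At $\zeta=\Lambda(-i\kappa)$ and $\theta=-i\kappa$, the left side of the identity vanishes and the right side does not. This is a contradiction. ∎

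**Exponential kernels.**

*Proof of Corollary 1.* Put $r_j=e^{-T_\xi/\tau_j}$. Integration gives $a_k=E_2(1-r_2)^2r_2^{k-1}$ and $a_{-k}=-E_1(1-r_1)^2r_1^{k-1}$ for $k\ge1$, and $a(0)=T_\xi(m_2\tau_2-m_1\tau_1)$. With $x=\tan(\theta/2)$, summing the geometric series gives

$$a(\theta)=a(0)+\frac{2iE_2x}{1-i\chi_2x}+\frac{2iE_1x}{1+i\chi_1x}.$$

In particular, $\Im a>0$ on $(0,\pi)$. With $y=x^2$,

$$\frac{d\,\Re a}{dy}=\frac{2E_1\chi_1}{(1+\chi_1^2y)^2}-\frac{2E_2\chi_2}{(1+\chi_2^2y)^2},\qquad\frac{d\,\Im a}{d\theta}=(1+y)\sum_{j=1}^2\frac{E_j(1-\chi_j^2y)}{(1+\chi_j^2y)^2}.$$

The first derivative has the sign of $\varrho-Q(y)$, where $Q(y)=(1+\chi_1^2y)/(1+\chi_2^2y)$ is monotone and $Q(0)=1$. The hypothesis $E_1/\chi_1<E_2/\chi_2$ is equivalent both to $a(\pi)<a(0)$ and to $\varrho<\chi_1/\chi_2$.

If $\varrho<1$, then $\Re a$ first decreases on $[0,\pi]$ and changes direction at most once. Its unique maximum is at 0, it is nondegenerate, and $M\alpha=E_1+E_2$.

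If $\varrho>1$, then $Q'>0$, and the unique, nondegenerate maximum is at $Q(y)=\varrho$. There the two terms of $d\,\Re a/dy$ are equal, which reduces $M\alpha=d\,\Im a/d\theta$ to Eq. **9**. Since $Q(1/(\chi_1\chi_2))=\chi_1/\chi_2>\varrho$, we have $\chi_1\chi_2y<1$ and so $\alpha>0$. ∎

## SI Appendix 2

This appendix proves Theorem 2. From now on $B$ and $L$ are the $P\times P$ matrices, while $u$, $\mathcal E$, $\lambda$ and $Y$ still refer to the half-line solution.

**Exact overlap equations.** Replace $\phi(x)$ by $\phi(Mx)$, so that $\Gamma(x)=\mathbb E\phi'(\sqrt xZ)$. The vectors $x_i=(\xi_i^1,\dots,\xi_i^P)$ are independent standard Gaussians. With $h=Bq^N$, Eq. **2** gives exactly

$$\dot q^N=-q^N+\hat g(h)\,h+D(h),$$

where

$$\hat g(h)=\frac1N\sum_i\phi'(x_i\cdot h),\qquad D(h)=\frac1N\sum_i\left[x_i\phi(x_i\cdot h)-h\phi'(x_i\cdot h)\right].$$

For fixed $h$, Gaussian integration by parts shows that the summands of $D$ are centered.

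Let $R=\sqrt{x_*}$. We extend $D$ from the sphere $\|h\|=R$ to the ball $\mathbb B=\{\|h\|\le R\}$ in a way that simplifies its Hermite expansion. Define

$$\phi_j(x,h)=\mathbb E_Z\,\phi^{(j)}\big(x\cdot h+\sqrt{R^2-\|h\|^2}\,Z\big),\qquad\psi(x;w,h)=(x\cdot w)\phi_0-(h\cdot w)\phi_1,$$

and define $D^\circ$ by $w\cdot D^\circ(h)=\frac1N\sum_i\psi(x_i;w,h)$. Then $D^\circ=D$ on the sphere, and $D(0)=D^\circ(0)=0$ because $\phi$ is odd.

The derivative of $\phi_j$ with respect to $h$ in the direction $k$ is $(x\cdot k)\phi_{j+1}-(h\cdot k)\phi_{j+2}$. Hence, for $\|w\|,\|k\|\le1$,

$$|\partial_k\psi|\le C(1+|x\cdot w|)(1+|x\cdot k|).\tag{A.10}$$

Let $\mathcal I_j(Q)$ be the Hermite (Wick) polynomial in $x$ of a $j$-tensor $Q$. Different orders are orthogonal, and $\mathbb E\,\mathcal I_j(Q)^2=j!\|\operatorname{sym}Q\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. With $c_j=\mathbb E\phi^{(j)}(RZ)$ we have $\phi_0=\sum_jc_j\mathcal I_j(h^{\otimes j})/j!$. The Hermite recurrence then gives

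$$\psi(x;w,h)=\sum_{j\ge1}\frac{c_j}{j!}\,\mathcal I_{j+1}(w\otimes h^{\otimes j}).\tag{A.11}$$

Here $c_1=\Gamma(x_*)=1$. Since the derivatives of $\phi$ are bounded, $\sum_jj^mc_j^2R^{2j}/j!<\infty$ for every $m$.

**Transport estimates.**

**Lemma 4.** *Uniformly in $P$ and $j$,*

$$\int_0^\infty(e^{sL}y)_j^2\,ds\le C\|y\|^2,\qquad\|e^{sL}y\|_\infty\le C\langle s\rangle^{-1/4}\|y\|.$$

*The first bound also holds for $L^\top$.*

*Proof.* For compactly supported $f\in L^2(0,\infty)$, let $w(s)=\int_s^\infty f(s')e^{(s'-s)L^\top}e_j\,ds'$. Then $-w'=L^\top w+fe_j$, so $-(\|w\|^2)'\le2fw_j$. The diagonal bound in Lemma 1 gives $\|w_j\|_{L^2}\le C\|f\|_{L^2}$. Hence $\|w(0)\|^2\le C\|f\|_{L^2}^2$, which is dual to the first bound. The same argument applies to $L^\top$.

For the second bound, let $\|y\|=1$ and $y(s)=e^{sL}y$. Put $\mathcal P=L$ if $\omega=0$, and $\mathcal P=L^2+\omega^2$ otherwise. The corresponding symbol, $\Lambda$ or $\Lambda^2+\omega^2$, vanishes at $\pm\theta_*$. Its squared modulus is therefore at most $-C\Re\Lambda$.

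Let $\mathcal L$ be the convolution on $\mathbb Z$ and $\Pi$ the restriction to $[0,P)$. Then $L^2=\Pi\mathcal L^2\Pi-\Pi\mathcal L(1-\Pi)\mathcal L\Pi$. Parseval's identity and the exponential tails give

$$\|\mathcal Py(s)\|^2\le-C\,y(s)\cdot Ly(s)+C\sum_je^{-c\min(j,P-j)}y_j(s)^2.$$

The right side has bounded integral over $s$, by the energy identity and the first bound. The left side is nonincreasing, because $\mathcal P$ commutes with $L$. Thus $\|\mathcal Py(s)\|\le Cs^{-1/2}$.

If $\omega=0$, then $y_j(s)^2=-2\int_s^\infty y_j\,(\mathcal Py)_j$. Otherwise,

$$y_j'(s)^2+\omega^2y_j(s)^2=-2\int_s^\infty(Ly)_j(\mathcal Py)_j.$$

In both cases Cauchy–Schwarz and the first bound give $y_j(s)^2\le C\|\mathcal Py(s)\|\le Cs^{-1/2}$. ∎

**Averaging the random error.** We use three standard inequalities. Here $\mathbf g$ is a standard Gaussian vector.

- **Gaussian matrix series** (16, Theorem 4.1.1). For $d_1\times d_2$ matrices $\mathcal B_j$, we have $\mathbb E\|\sum\mathbf g_j\mathcal B_j\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max(\|\sum\mathcal B_j\mathcal B_j^\top\|,\|\sum\mathcal B_j^\top\mathcal B_j\|)$.
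- **Dual Sudakov inequality** (17). For any norm $\|\cdot\|_*$, the Euclidean unit ball has an $r$-net in that norm of size at most $\exp(C(\mathbb E\|\mathbf g\|_*/r)^2)$.
- **Bernstein's inequality.** Let $X$ be centered, with $\mathbb EX^2\le\sigma^2$, $\mathbb Ee^{|X|/K}\le2$ and $K\le N\sigma$. The average of $N$ independent copies has modulus at most $C(\sigma\sqrt{\tau/N}+K\tau\log N/N)$ with probability at least $1-2e^{-\tau}$.

The last statement follows from the usual moment form of Bernstein's inequality. Indeed, splitting at $|X|=4K\log N$ gives $\mathbb E|X|^p\le9\,p!\,\sigma^2(4K\log N)^{p-2}$ for $p\ge2$.

Set $S=(1+\delta)T+C_1$ and $\varepsilon=C_2\sqrt{P/N}\log^{3/2}N$, with large constants $C_1,C_2$. Then $\varepsilon\sqrt S\le C\eta\le C\log^{-2}N$. For $y\in\mathbb B$, the error accumulated along a linear trajectory is

$$\mathcal J_\ell(y)=\int_0^\ell e^{(\ell-s)L}D^\circ(e^{sL}y)\,ds.$$

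**Lemma 5.** *Fix $R_1\ge R$. With probability at least $1-1/N$ the following hold.*

*(a) We have $\|\frac1N\sum x_ix_i^\top-1\|\le\varepsilon$. On $\|h\|\le R_1$, $|\hat g(h)-\Gamma(\|h\|^2)|\le\varepsilon$ and $D$ is $\varepsilon$-Lipschitz. On $\mathbb B$, $D^\circ$ is $\varepsilon$-Lipschitz.*

*(b) For every integer $1\le\ell\le S$, the map $\mathcal J_\ell$ is $\varepsilon\sqrt\ell$-Lipschitz on $\mathbb B$.*

*Proof.* We begin with (b). Let $\vartheta=(w,k,y)$, with $\|w\|,\|k\|\le1$ and $y\in\mathbb B$. Put $w_s=e^{(\ell-s)L^\top}w$, $k_s=e^{sL}k$ and $y_s=e^{sL}y$. We must bound, uniformly in $\vartheta$,

$$w\cdot\partial_k\mathcal J_\ell(y)=\frac1N\sum_i\Psi(x_i;\vartheta),\qquad\Psi=\sum_{j\ge1}\frac{c_j}{(j-1)!}\,\mathcal I_{j+1}\Big(\int_0^\ell w_s\otimes k_s\otimes y_s^{\otimes(j-1)}ds\Big).$$

*Variance.* Define a norm by

$$\|y\|_*^2=\sup_{\|z\|\le1}\int_0^\ell(z\cdot e^{sL}y)^2ds\le\ell\|y\|^2.$$

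For $w$, use the same norm with $L^\top$. Let $\operatorname{dist}(\vartheta,\vartheta')$ be the sum of the three distances. For any tensor-valued function $Q_s$, applying the definition to each entry gives

$$\Big\|\int_0^\ell e^{sL}y\otimes Q_s\,ds\Big\|_F^2\le\|y\|_*^2\int_0^\ell\|Q_s\|_F^2\,ds.$$

Changing the $j+1$ tensor factors one at a time, we obtain

$$\mathbb E|\Psi(\vartheta)-\Psi(\vartheta')|^2\le C\ell\operatorname{dist}(\vartheta,\vartheta')^2\sum_j\frac{j^5c_j^2R^{2j}}{j!}\le C\ell\operatorname{dist}(\vartheta,\vartheta')^2.$$

By Eq. A.10, these centered increments satisfy the exponential moment condition with $K=C\ell$.

*Covering numbers.* Let $\mathcal B_jf=\int_0^\ell f(s)e^{sL}e_j\,ds$ for $f\in L^2(0,\ell)$, so that $\|y\|_*=\|\sum y_j\mathcal B_j\|$. These operators vanish on the orthogonal complement of the $P^2$ entries of $e^{sL}$. They can thus be treated as matrices of size at most $P\times P^2$.

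We have $\|\sum\mathcal B_j\mathcal B_j^\top\|\le\ell\le CP$. Lemma 4 gives $\|\mathcal B_j\|\le C$, so $\|\sum\mathcal B_j^\top\mathcal B_j\|\le CP$. Hence $\mathbb E\|\mathbf g\|_*\le C\sqrt{P\log N}$, and likewise for $L^\top$. The parameter set therefore has an $r$-net of size at most $\exp(CPr^{-2}\log N)$.

*Chaining.* Let $r_m=2^{-m}\sqrt\ell$, and let $m_*$ be the first $m\ge1$ with $r_m\le1$. Take $\mathcal N_0=\{0\}$, an $r_m$-net $\mathcal N_m$ for $0<m<m_*$, and a Euclidean $N^{-6}$-net $\mathcal N_{m_*}$. All satisfy $\log|\mathcal N_m|\le CPr_m^{-2}\log N$.

Apply Bernstein's inequality to every pair in $\mathcal N_{m-1}\times\mathcal N_m$ at distance at most $Cr_m$. Take $\sigma=C\sqrt\ell\,r_m$ and $\tau=C'Pr_m^{-2}\log N$ with $C'$ large. Since $r_m^2\le CP$, with probability at least $1-N^{-4}$ all these averaged increments are at most

$$C\Big(\sqrt{P\ell\log N/N}+P\ell\log^2N/N\Big)\le C\sqrt{P\ell\log N/N}.$$

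There are $O(\log N)$ levels, and $\Psi(x;0)=0$. This proves the required bound on $\mathcal N_{m_*}$. Except with probability $N^{-4}$, all $\|x_i\|\le N$, and then $\Psi(x_i;\cdot)$ is $CN^4$-Lipschitz. The bound thus extends to all $\vartheta$. A union bound over $m$ and $\ell$ proves (b).

Each claim in (a) bounds an average of centered variables with $\sigma,K=O(1)$, uniformly over a bounded set of dimension at most $3P$. A single Euclidean $N^{-6}$-net, with $\tau=CP\log N$, gives the bound $C\sqrt{P\log N/N}$. ∎

**Comparison with the mean-field solution.**

*Proof of Theorem 2(i).* Work on the event of Lemma 5. The covariance bound gives $\|q^N(0)-e_0\|\le\varepsilon$ and $\|\frac1N\sum x_i\phi(x_i\cdot h)\|\le2\sup|\phi|$. Hence $\|h\|$ stays below a fixed constant, which we take as $R_1$. In particular, $\hat g\asymp1$.

Use the time $s=\int_0^t\hat g$, and put $\lambda^N=e^{s-t}$, $v=q^N/\lambda^N$ and $z=Bv$. Then $h=\lambda^Nz$ and

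$$v'=Lv+f,\qquad z'=Lz+Bf,\qquad f=\frac{D(h)}{\lambda^N\hat g},\qquad\|f\|\le C\varepsilon\|z\|.\tag{A.12}$$

For large $N$ we have $\alpha S\le(1-\delta^2/2)P$. By Lemma 1, the part of $u(s)$ on $n\ge P$ has norm at most $e^{-cP}$ for $s\le S$. Duhamel's formula then gives $\|e^{sL}e_0-u(s)\|\le Ce^{-cP}$. Since $P\ge\log^2N$, these errors are smaller than any power of $1/N$ and are absorbed below.

*Step 1: the amplitude.* Suppose that on $[0,S']$, with $S'\le S$,

$$\left|\log(\|z\|^2/\mathcal E)\right|\le\zeta\le1.\tag{A.13}$$

With $Y^N=\log\|h\|^2$, we have $(\log\lambda^N)'=-H(Y^N)+O(\varepsilon)$. Compare this with Eq. A.5, recalling that $Y$ is bounded and $H'>0$. If $\log(\lambda^N/\lambda)$ reaches $\zeta+C\varepsilon$ with $C$ large, then $Y^N-Y\ge2C\varepsilon$, so its derivative is negative. The other sign is symmetric. Therefore

$$|\log(\lambda^N/\lambda)|\le\zeta+C\varepsilon,\tag{A.14}$$

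and $Y^N$ is bounded.

Call $I=[s_0,s_1]\subset[0,S']$ *short* if $|I|\le\langle s_0\rangle$. On such an interval $\|z\|\asymp\nu:=\langle s_0\rangle^{-1/4}$. By Eq. A.12, $(\log\|z\|)'\le C\varepsilon$, which bounds the total variation of $\log\|z\|$ on $I$. Also,

$$|Y^N-Y_*|'\le-c|Y^N-Y_*|+2|(\log\|z\|)'|+C\varepsilon$$

almost everywhere. Together these give

$$\int_I|(\log\|z\|)'|\,ds+\int_I|Y^N-Y_*|\,ds\le C(1+\varepsilon|I|).\tag{A.15}$$

Let $\hat z=Rz/\|z\|$. Writing $f=\|z\|D(h)/(\hat g\|h\|)$ and using Lemma 5(a), we get

$$\big\|f-R^{-1}\|z\|D^\circ(\hat z)\big\|\le C\varepsilon\nu\,(|Y^N-Y_*|+\varepsilon).\tag{A.16}$$

*Step 2: the error on a short interval.* For $J=[s',s'']\subset I$, define

$$\Delta_J=v(s'')-e^{|J|L}v(s'),\qquad\mathcal G_J=R^{-1}\|z(s')\|\,\mathcal J_{|J|}(\hat z(s')),\qquad\varpi_J=\big|\|z(s'')\|-\|z(s')\|\big|.$$

Thus $\Delta_J=\int_Je^{(s''-s)L}f\,ds$ is the true error on $J$, and $\mathcal G_J$ approximates it along a linear trajectory. Let $F$ be $K$-Lipschitz on $\mathbb B$ with $F(0)=0$. The identity $z(s'')-e^{|J|L}z(s')=B\Delta_J$ implies

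$$\Big\|\,\|z(s'')\|F(\hat z(s''))-\|z(s')\|F(e^{|J|L}\hat z(s'))\Big\|\le CK(\|\Delta_J\|+\varpi_J).\tag{A.17}$$

Let $|I|\ge1$ be a power of 2. Summing over its partition into intervals $J$ of length $2^j$, put

$$\mathsf U_j=\sum_J\|\Delta_J-\mathcal G_J\|,\qquad\mathsf V_j=\sum_J\|\Delta_J\|.$$

On a unit interval, compare the integrands of $\Delta_J$ and $\mathcal G_J$ using Eq. A.16 and Eq. A.17 with $F=D^\circ$. Each subinterval has $\|\Delta\|\le C\varepsilon\nu$ by Eq. A.12. Summing with Eq. A.15 gives

$$\mathsf U_0\le C\varepsilon\nu(1+\varepsilon|I|).$$

To pass between scales, note that $\|z\|$ increases by at most $\|B\|\|\Delta_J\|$ across $J$. Hence $\sum_J\varpi_J\le\varpi_I+C\mathsf V_j$. If $J_1,J_2$ are consecutive intervals of length $\ell$, then

$$\Delta_{J_1\cup J_2}=e^{\ell L}\Delta_{J_1}+\Delta_{J_2},\qquad\mathcal J_{2\ell}(y)=e^{\ell L}\mathcal J_\ell(y)+\mathcal J_\ell(e^{\ell L}y).$$

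Lemma 5(b) and Eq. A.17 with $F=\mathcal J_\ell$ now give

$$\mathsf U_{j+1}\le\mathsf U_j+C\varepsilon2^{j/2}(\mathsf V_j+\varpi_I),\qquad\mathsf V_j\le\mathsf U_j+C\varepsilon\nu|I|2^{-j/2}.$$

The product $\prod_j(1+C\varepsilon2^{j/2})$ is bounded, because $\varepsilon\sqrt{|I|}\le1$. Iterating over the $O(\log N)$ scales yields

$$\|\Delta_I-\mathcal G_I\|\le C\varepsilon\left(\nu+\varpi_I\sqrt{|I|}+\nu\varepsilon|I|\log N\right).\tag{A.18}$$

We have $\varpi_I\le C\nu$, $\varepsilon\sqrt{|I|}\log N\le1$ and $\|\mathcal G_I\|\le C\varepsilon\nu\sqrt{|I|}$. Therefore

$$\|\Delta_I\|\le C\varepsilon\nu\sqrt{|I|}.\tag{A.19}$$

This extends to every short interval. Split it according to the binary expansion of its length, and use Eq. A.12 on the piece of length less than 1.

*Step 3: the whole trajectory.* For any partition of $[0,s]$ into intervals $I=[s_0,s_1]$,

$$v(s)=e^{sL}v(0)+\sum_Ie^{(s-s_1)L}\Delta_I.$$

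Partitioning at $1,2,4,\dots$ and using Eq. A.19 gives

$$\|v(s)-u(s)\|\le C\varepsilon\langle s\rangle^{1/4}.\tag{A.20}$$

So Eq. A.13 with $\zeta=1$ implies Eq. A.13 with $\zeta=C\eta<\frac12$. The latter holds at $s=0$, and by continuity it holds on all of $[0,S]$.

Next start from $s/2$, and partition $[s/2,s]$ at distances $1,2,4,\dots$ from $s$. Lemma 4 and Eqs. A.19 and A.20 give

$$\|v(s)-u(s)\|_\infty\le C\varepsilon+C\varepsilon\langle s\rangle^{-1/4}\sum_{1\le2^j\le\langle s\rangle}2^{j/4}\le C\varepsilon.$$

By Eq. A.14, $\lambda^N=(1+O(\eta))\lambda$. Recall that $\lambda\asymp\langle s\rangle^{1/4}$, $\|q\|\le C$ and $\|q\|_\infty\le C\langle s\rangle^{-1/4}$. Both bounds in (i) follow when the two solutions are compared at equal values of $s$.

The corresponding physical times, $s-\log\lambda^N$ and $s-\log\lambda$, differ by $O(\varepsilon\langle s\rangle^{1/2})$. This follows from Eq. A.14 with $S'=s$ and $\zeta=C\varepsilon\langle s\rangle^{1/2}$, which is also the form of the amplitude estimate used in the sup-norm comparison. Since $\|\dot q\|\le C$ and $\|\dot q\|_\infty\le C\langle t\rangle^{-1/4}$, the bounds hold at equal physical times as well. For $C_1$ large, the range $s\le S$ covers $t\le T$. ∎

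*Proof of Theorem 2(ii).* For $C\le\mu\le\alpha T$, Eq. **6** gives $t_\mu\le T$. Let $t$ maximize $|q^N_\mu|$ on $[0,T]$. By (i) and Eq. **5**,

$$|q_\mu(t)|\ge p_\mu-C\eta T^{-1/4}\ge(1-C\eta)p_\mu.$$

Apply Eq. A.8 or Eq. A.9 with $\zeta=C\eta$, followed by Eq. A.4. ∎

**Sharpness of the error bound.**

*Proof of Theorem 2(iii).* We show that overlap builds up with patterns far ahead of the pulse. Take $I=[s_0,s_0+\ell]$, where $s_0=T/2$ and $\ell\asymp T/\log^2N$ is a power of 2. Let $y_0$ be the deterministic vector of norm $R$ in the direction of $Be^{s_0L}e_0$.

On the event of Lemma 5, Eqs. A.3 and A.20 give $\|\hat z(s_0)-y_0\|\le C\eta$ and $\varpi_I\le C\nu(\ell/s_0+\eta)$. Each of $\eta$, $\ell/s_0$, $\ell^{-1/2}$ and $\varepsilon\sqrt\ell\log N$ is $O(\log^{-2}N)$. Eq. A.18 and Lemma 5(b) therefore give

$$\big\|\Delta_I-R^{-1}\|z(s_0)\|\mathcal J_\ell(y_0)\big\|\le C\nu\sqrt{P\ell/N}\,\log^{-1/2}N.\tag{A.21}$$

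Let $\Pi$ now be the projection onto $P/2\le n\le3P/4$. Then $\Pi\mathcal J_\ell(y_0)$ is the average of $N$ independent copies of a centered vector $X$, with entries

$$X_j=\int_0^\ell\psi(x;w_s,h_s)\,ds,\qquad w_s=e^{(\ell-s)L^\top}e_j,\qquad h_s=e^{sL}y_0.$$

The first term of Eq. A.11 gives $\mathbb EX_j^2\ge\|Q\|_F^2+\operatorname{tr}Q^2$, where $Q=\int_0^\ell w_s\otimes h_s\,ds$.

By Lemma 1, up to errors $O(e^{-cP})$, $h_s$ is supported on $n<P/4$, while $w_s$ is supported on $n\ge P/4$ and agrees with its counterpart on $\mathbb Z$. So $\operatorname{tr}Q^2$ is negligible. Parseval's identity and Lemma 2 give

$$\|Q\|_F^2\ge c\sqrt{s_0}\iint\left|\int_0^\ell e^{(\ell-s)\Lambda(\theta)+s\Lambda(\theta')}ds\right|^2d\theta\,d\theta'-o(1),$$

where we restrict to $|\theta'-\theta_*|\le s_0^{-1/2}$ and $|\theta-\theta'|\le c/\ell$. On this region the inner integral has modulus at least $c\ell$. Thus $\|Q\|_F^2\ge c\ell$ and $\mathbb E\|X\|^2\ge cP\ell$.

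We also have $\mathbb EX_j^4\le C\ell^4$ and $\ell^2\le N$, so $\mathbb E\|X\|^4\le CP^2\ell^4\le CN(\mathbb E\|X\|^2)^2$. The norm of the sum of $N$ copies has fourth moment at most

$$N\,\mathbb E\|X\|^4+3N^2(\mathbb E\|X\|^2)^2\le C(N\,\mathbb E\|X\|^2)^2.$$

By the Paley–Zygmund inequality, $\|\Pi\mathcal J_\ell(y_0)\|\ge c\sqrt{P\ell/N}$ with probability at least $c$. On the intersection with the event of Lemma 5, Eq. A.21 gives $\|\Pi\Delta_I\|\ge c\nu\sqrt{P\ell/N}$.

By Lemma 1, the part of $v(s_0)$ on $n<P/4$ contributes only $O(e^{-cP})$ to $\Pi\Delta_I$. At one endpoint of $I$, the part of $v$ on $n\ge P/4$ therefore has norm at least $c\nu\sqrt{P\ell/N}$. Since $\lambda^N\asymp1/\nu$, the same part of $q^N$ has norm at least $c\sqrt{PT/N}/\log N$, at some time $t\le T$. For $t\le P/(8\alpha)$, Lemma 1 shows that $q(t)$ is $O(e^{-cP})$ on these coordinates. This proves (iii). ∎
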